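\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muo}{\mu_{\mathrm{o}}}
\newcommand{\mue}{\mu_{\mathrm{e}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\conv}{conv}

\title{On a Short Proof of Truong's Contraction Theorem\\ for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

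\begin{abstract}
We give a self-contained proof, less than a page long, of Truong's contraction
theorem for vector-valued function classes in the $\infty$-norm. The theorem
has four cases: odd, even, leaky-ReLU and general Lipschitz activations. We
read all four from one inequality, whose proof has no case distinction and no
vector-valued peeling. The constant falls from $2\mu$ to $\mu$ for even
activations and from $3\mu$ to $2\mu$ for general ones. We also examine the
network bounds that were derived from the theorem, and give a substitute for
those that do not follow from it.
\end{abstract}

\section{Introduction}
A neural network can have far more parameters than training examples and still
generalize. One way to account for this is to bound its Rademacher complexity
by the norms of its weights, removing one layer at a time. Each activation is
removed by a contraction inequality, so the constant in that inequality is paid
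once per layer. The main technical result of \citet[Theorem~3]{Truong} is such
an inequality for vector-valued classes, with a constant that depends on the
symmetry of the activation. In this note we prove it in full by a much shorter
argument.

\subsection{Related Papers}
The contraction principle for Rademacher averages is in
\citet[Theorem~4.12]{LT}. With absolute values inside the supremum it has a
factor $2$. \citet{MZ} gave a short proof of the version without absolute
values, which has no such factor; see also \citet[Lemma~26.9]{SSBD}. Our
Lemma~\ref{lem:one} and its proof are theirs. It is also known that absolute
values are harmless on a symmetric class and that odd activations preserve
symmetry \citep{NTS,BK}. The vector contraction inequalities of \citet{Maurer}
and \citet{FR} concern maps from $\bbR^m$ to $\bbR$ and are not used here.

\citet{Truong} treats odd activations by a peeling argument for vector-valued
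maps. He then handles even activations by an odd extension, general ones by
splitting them into odd and even parts, and leaky ReLUs by a separate theorem.
We borrow the splitting and the idea of an odd extension from him.

For ReLU networks of depth $L$, \citet{NTS} bounded the Rademacher complexity
by a product of norms times a factor exponential in $L$. \citet{GRS} reduced
this factor to order $\sqrt L$. Their method was extended to path norms by
\citet{BK} and to further activations by \citet{NN}. \citet{Sellke} refined the
Frobenius-norm bound so that it often has no explicit dependence on $L$.

\subsection{Contributions}
\begin{itemize}
\item We prove one inequality (Theorem~\ref{thm:one}) that contains every case
of Truong's theorem (Theorem~\ref{thm:truong}) and improves two of its
constants. The entire argument is Appendices~\ref{app:lem} and~\ref{app:thm}
and the few lines after Theorem~\ref{thm:truong}. It invokes no outside result.
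\item We recover Truong's layer-by-layer bound for activations outside the
leaky-ReLU family.
\item We do not recover his depth-free bounds for ReLU networks. One is false
as stated, and the other rests on a false lemma (Remark~\ref{rem:relu}). In
their place we prove a bound with a factor of order $\sqrt{\log L}$. This part
is not needed for the contraction theorem.
\end{itemize}

\subsection{Other Notations}
We fix points $\bx_1,\dots,\bx_n$ in a set $\mathcal X$, and
$\eps=(\eps_1,\dots,\eps_n)$ is uniform on $\{-1,1\}^n$. Scalar functions act
on vectors coordinatewise. For a nonempty class $\calH$ of maps
$\mathcal X\to\bbR^m$, put
\begin{align}
\calR_n(\calH)=\bbE\sup_{h\in\calH}
\Big\|\frac1n\sum_{i=1}^n\eps_i h(\bx_i)\Big\|_\infty\in[0,\infty],
\end{align}
with the convention $0\cdot\infty=0$. We write
$\psi\circ\calH=\{\psi\circ h:h\in\calH\}$, and likewise $-\calH$ and
$|\calH|$. For a matrix, $\|\bW\|_\infty$ is the largest $1$-norm of a row. The
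leaky-ReLU family is
\begin{align}
\calL=\{x\mapsto\ReLU(x)-\alpha\ReLU(-x):\alpha\in[0,1]\},
\qquad \ReLU(x)=x_+=\max(x,0).
\end{align}

\section{Contraction Lemmas for Vector-Valued Classes}
We start from the classical one-sided contraction lemma. Its short proof is
included in Appendix~\ref{app:lem}.

\begin{lemma}[\citealp{LT,MZ}]\label{lem:one}
Let $g_0,g_1,\dots,g_n$ be real functions on a nonempty set $T$, and let
$\phi:\bbR\to\bbR$ be $\mu$-Lipschitz. Then
\begin{align}
\bbE\sup_{t\in T}\Big[g_0(t)+\sum_{i=1}^n\eps_i\phi(g_i(t))\Big]
\le\bbE\sup_{t\in T}\Big[g_0(t)+\mu\sum_{i=1}^n\eps_i g_i(t)\Big].
\end{align}
\end{lemma}

The next inequality is proved in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:one}
Let $\psi:\bbR\to\bbR$ be Lipschitz. Let $\muo$ and $\mue$ be the Lipschitz
constants of its odd part $\frac12(\psi(x)-\psi(-x))$ and its even part
$\frac12(\psi(x)+\psi(-x))$. For every nonempty class $\calH$ of maps
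$\mathcal X\to\bbR^m$,
\begin{align}
\calR_n(\psi\circ\calH)\le\muo\,\calR_n(\calH)+\mue\,\calR_n(|\calH|)
+\frac{|\psi(0)|}{\sqrt n}.\label{eq:one}
\end{align}
\end{theorem}

\begin{theorem}[{\citealp[Theorem~3]{Truong}}]\label{thm:truong}
Let $\calH$ be as above and let $\psi:\bbR\to\bbR$ be $\mu$-Lipschitz, $\mu>0$.
Put $\calH_+=\calH\cup(-\calH)$ if $\psi-\psi(0)$ is odd, and
$\calH_+=\calH\cup(-\calH)\cup|\calH|$ otherwise. Then
\begin{align}
\calR_n(\psi\circ\calH)\le\gamma(\mu)\,\calR_n(\calH_+)
+\frac{|\psi(0)|}{\sqrt n},
\end{align}
where
\begin{align}
\gamma(\mu)=\begin{cases}
\mu,&\text{if $\psi-\psi(0)$ is odd or lies in $\calL$},\\
2\mu,&\text{if $\psi-\psi(0)$ is even},\\
3\mu,&\text{otherwise}.
\end{cases}
\end{align}
\end{theorem}

\begin{proof}
Each class with a nonzero coefficient on the right of \eqref{eq:one} is
contained in $\calH_+$, so the constant $\muo+\mue$ works. Both summands are at
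most $\mu$, and one of them vanishes if $\psi-\psi(0)$ is odd or even. A member
of $\calL$ equals $\frac{1+\alpha}2x+\frac{1-\alpha}2|x|$ and has slope $1$ on
$x>0$, so in that case $\muo+\mue=1\le\mu$.
\end{proof}

\begin{remark}\label{rem:const}
We add two comments on the constants.
\begin{itemize}
\item The proof gives $\mu,\mu,2\mu$ in place of $\mu,2\mu,3\mu$. The first two
are optimal: take $\psi(x)=\mu x$ or $\mu|x|$ and a class of nonnegative maps.
\item The third cannot be lowered to $\mu$. Take $n=3$, $m=1$,
$\psi(x)=|x+1|-1$ and $\calH=\calH_+=\{h,-h\}$, where $h$ has values $(1,1,2)$
on the sample. Then $\psi\circ\calH$ has values $(1,1,2)$ and $(-1,-1,0)$, so
\begin{align*}
3\calR_n(\psi\circ\calH)=1+\bbE|\eps_1+\eps_2+\eps_3|=\tfrac52,\qquad
3\calR_n(\calH_+)=\bbE|\eps_1+\eps_2+2\eps_3|=2.
\end{align*}
\end{itemize}
\end{remark}

\section{Rademacher Complexity Bounds for Deep Networks}
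\subsection{Networks with general activations}
Assume now that $\bx_i\in[-1,1]^d$. Fix Lipschitz activations
$\sigma_1,\dots,\sigma_L$ and numbers $\beta_l>0$. Let $\calF_0=\{f_0\}$, where
$f_0(\bx)=(\bx,1)$, and let
\begin{align}
\calF_l=\{\sigma_l(\bW f):f\in\calF_{l-1},\ \|\bW\|_\infty\le\beta_l\},
\qquad 1\le l\le L,
\end{align}
with arbitrary fixed widths. Convolutions, average pooling and fixed dropout
masks are linear maps, so they fit this model.

\begin{corollary}\label{cor:net}
We have $\calR_n(\calF_0)\le\sqrt{(d+1)/n}$ and, with $\muo,\mue$ taken for
$\sigma_l$,
\begin{align}
\calR_n(\calF_l)\le(\muo+2\mue)\,\beta_l\,\calR_n(\calF_{l-1})
+\frac{|\sigma_l(0)|}{\sqrt n}.
\end{align}
\end{corollary}

\begin{proof}
The first bound follows from $\bbE\|\sum_i\eps_if_0(\bx_i)\|_2^2\le n(d+1)$.
For the second, let $\calH$ be the class of the maps $\bW f$ above. Then
$\calR_n(\calH)\le\beta_l\calR_n(\calF_{l-1})$ by linearity. Let
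$T\subset\bbR^n$ consist of $0$ and the vectors $([h(\bx_i)]_j)_{i\le n}$ for
all $h\in\calH$ and all coordinates $j$. Put
$Z(\eps)=\sup_{t\in T}\sum_i\eps_i|t_i|\ge0$. By Lemma~\ref{lem:one},
\begin{align*}
n\calR_n(|\calH|)=\bbE\max\{Z(\eps),Z(-\eps)\}\le2\,\bbE Z(\eps)
\le2n\calR_n(\calH).
\end{align*}
Now apply Theorem~\ref{thm:one}.
\end{proof}

For a $\mu$-Lipschitz activation, $\muo+2\mue$ is at most $\mu$, $2\mu$ and
$3\mu$ in the odd, even and general cases. These are the factors in the CNN
bound of \citet[Theorem~21]{Truong}, apart from the case of $\calL$.

\subsection{ReLU networks}
\begin{remark}\label{rem:relu}
Two ReLU statements in \citet{Truong} go beyond what
Theorem~\ref{thm:truong} gives.
\begin{itemize}
\item His Theorem~14 is false as stated. The one-layer network with
$\bW=(0,\dots,0,1)$ outputs $1$, so its complexity is
$\bbE|\sum_i\eps_i|/n\sim\sqrt{2/(\pi n)}$. The stated bound at $p=1$ is
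$2(d+1)/n$.
\item The ReLU case of his Theorem~21 uses his Lemma~19, by which a ReLU layer
with $\|\bW\|_\infty\le1$ cannot increase $\calR_n$. Take a single map whose two
coordinates have values $(1,1,0)$ and $(0,1,1)$ on three points. The rows
$(1,0)$, $(0,1)$, $(\frac12,-\frac12)$ reproduce both coordinates and add
$(\frac12,0,0)$. The norm of the signed sum decreases for no $\eps$, and it
increases for $\eps=(1,-1,1)$. So that lemma fails.
\end{itemize}
\end{remark}

We do not know whether the ReLU case of his Theorem~21 is true. The following
bound is proved in Appendix~\ref{app:relu}. It replaces the factor
$\sqrt{L+\log d}$ of \citet[Theorem~2]{GRS} by one of order
$\sqrt{\log(2dL)}$.

\begin{theorem}\label{thm:relu}
If $\sigma_l=\ReLU$ for all $l$, then
\begin{align}
\calR_n(\calF_L)\le\frac{\mathrm e}{\sqrt n}
\Big(\sqrt{2\log(2d+2)}+4\sqrt{\log(L+1)}+\sqrt{2\pi}\Big)
\prod_{l=1}^L\beta_l.
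\end{align}
\end{theorem}

\section{Comparison with Truong's Proof}
The original proof of Theorem~\ref{thm:truong} occupies Appendices~A--E of
\citet{Truong}. The longest part is the odd case. There the sign coming from
the $\infty$-norm is moved onto the activation, and a supremum over all odd
Lipschitz activations is carried through the peeling. In \eqref{eq:odd} we move
the sign onto the argument instead. The activation stays fixed, and the vector
problem becomes a scalar one in a single line.

This change also closes a gap, because the enlarged supremum does not obey the
bound claimed for it. For the class in Remark~\ref{rem:const}, odd
$1$-Lipschitz maps produce both $\pm(1,1,2)$ and $\pm(1,1,0)$. The expected
supremum of the signed sums is therefore at least $\frac52$, while the claimed
bound is $2$.

One could also assemble Theorem~\ref{thm:truong} from known facts. Besides
Lemma~\ref{lem:one}, that takes three separate arguments: symmetry for odd
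activations, convexity for $\calL$, and the two-sided inequality of \citet{LT}
for the rest. It leaves the constant $2\mu$ in the even case. Keeping $\muo$
and $\mue$ apart makes these distinctions unnecessary, and the two-sided
inequality drops out of the proof.

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:lem}
For any functions $u,v:T\to\bbR$,
\begin{align}
\sup_T(u+v)+\sup_T(u-v)
&=\sup_{s,t\in T}\big[u(s)+u(t)+v(s)-v(t)\big]\nonumber\\
&=\sup_{s,t\in T}\big[u(s)+u(t)+|v(s)-v(t)|\big],\label{eq:pair}
\end{align}
where \eqref{eq:pair} holds because $s$ and $t$ can be exchanged. All suprema
lie in $(-\infty,\infty]$, so no boundedness is needed. The last expression
does not decrease when $v=\phi\circ g_i$ is replaced by $v=\mu g_i$.

Fix every sign except $\eps_i$, and let $u$ collect all terms other than the
$i$-th. The left side above is then twice the expectation over $\eps_i$. Hence
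replacing $\phi\circ g_i$ by $\mu g_i$ does not decrease the expected supremum,
whatever the other terms are. Do this for $i=1,\dots,n$ in turn. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:thm}
Let $a$ and $b$ be the odd functions given for $x\ge0$ by
\begin{align*}
a(x)=\tfrac12\big(\psi(x)-\psi(-x)\big),\qquad
b(x)=\tfrac12\big(\psi(x)+\psi(-x)\big)-\psi(0).
\end{align*}
Both vanish at $0$. They are $\muo$- and $\mue$-Lipschitz, respectively, on
each closed half-line, and hence on $\bbR$. For every real $x$,
\begin{align}
\psi(x)=a(x)+b(|x|)+\psi(0).\label{eq:split}
\end{align}

Let $V$ be the set of the $2m$ signed coordinate vectors of $\bbR^m$, so that
$\|z\|_\infty=\max_{v\in V}\langle v,z\rangle$. An odd function $\phi$
satisfies $\langle v,\phi(z)\rangle=\phi(\langle v,z\rangle)$ for $v\in V$. If
$\phi$ is also $\mu$-Lipschitz, Lemma~\ref{lem:one} with $T=\calH\times V$ and
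$g_0=0$ gives
\begin{align}
n\calR_n(\phi\circ\calH)
=\bbE\sup_{h,v}\sum_{i}\eps_i\phi\big(\langle v,h(\bx_i)\rangle\big)
\le\mu\,\bbE\sup_{h,v}\sum_{i}\eps_i\langle v,h(\bx_i)\rangle
=\mu n\calR_n(\calH).\label{eq:odd}
\end{align}
By \eqref{eq:split}, the triangle inequality and
$\bbE|\sum_i\eps_i|\le\sqrt n$,
\begin{align*}
\calR_n(\psi\circ\calH)\le\calR_n(a\circ\calH)+\calR_n(b\circ|\calH|)
+\frac{|\psi(0)|}{\sqrt n}.
\end{align*}
Applying \eqref{eq:odd} to $(a,\calH)$ and to $(b,|\calH|)$ proves
\eqref{eq:one}. \qed

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
Only this appendix uses outside results. They are the following two.
\begin{itemize}
\item If $S\subset\{-1,1\}^n$ is nonempty and $D(z)$ is the Euclidean distance
from $z$ to $\conv S$, then $\bbE\exp(D(\eps)^2/8)\le1/\bbP(\eps\in S)$
\citep{Tal}.
\item If $t_1,\dots,t_N\in\bbR^n$ have Euclidean norm at most $\rho$, then
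$\bbE\max_k\langle\eps,t_k\rangle\le\rho\sqrt{2\log N}$ (Massart's lemma; see
\citealp[Lemma~26.8 and its proof]{SSBD}).
\end{itemize}

By homogeneity, assume $\beta_l=1$ for all $l$. Let $T_0$ be the convex hull of
the $2d+2$ vectors $\pm([f_0(\bx_i)]_j)_{i\le n}$. Put $T_1=\ReLU(T_0)$ and,
for $l\ge1$,
\begin{align*}
T_{l+1}=\{\ReLU(\lambda u-(1-\lambda)v):u,v\in\conv T_l,\ \lambda\in[0,1]\}.
\end{align*}
For $l\ge1$ we have $0\in T_l\subset[0,1]^n$, and $T_l$ contains the vector of
sample values of every neuron in layer $l$. This follows by induction, with
$\lambda$ the sum of the positive incoming weights of the neuron.

Set $\eta=1/(L+1)$ and $c=4\sqrt{\log(L+1)}$, and define
\begin{gather*}
A_l(z)=\sup_{t\in T_l}\big[\langle z,t\rangle+c\|t\|_2\big],\qquad
B_l(z)=\sup_{t\in T_l}\langle z,t\rangle,\\
M_l=\bbE\max\{A_l(\eps),B_l(-\eps)\}.
\end{gather*}
Both suprema are unchanged if $T_l$ is replaced by $\conv T_l$. Since
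$0\le B_l\le A_l$, we have $n\calR_n(\calF_L)\le M_L$.

For nonnegative vectors $u,v$ we have
$\|\ReLU(\lambda u-(1-\lambda)v)\|_2\le\lambda\|u\|_2$. Lemma~\ref{lem:one}
with $g_0(\lambda,u,v)=c\lambda\|u\|_2$ therefore gives
\begin{align}
\bbE A_{l+1}(\eps)\le\bbE\sup_{\lambda,u,v}
\Big[\lambda\big(\langle\eps,u\rangle+c\|u\|_2\big)
+(1-\lambda)\langle-\eps,v\rangle\Big]=M_l.\label{eq:step}
\end{align}

Next we bound $M_l$ in terms of $\bbE A_l(\eps)$. Choose $y\ge0$ with
$\bbP(A_l(\eps)<y)\le\eta\le\bbP(A_l(\eps)\le y)$. Then
$(1-\eta)y\le\bbE A_l(\eps)$, so
\begin{align}
\bbE\max\{A_l(\eps),y\}\le\bbE A_l(\eps)+\eta y
\le(1+1/L)\,\bbE A_l(\eps).\label{eq:low}
\end{align}
Let $S=\{z\in\{-1,1\}^n:A_l(z)\le y\}$. Since $A_l$ is convex, $A_l\le y$ on
$\conv S$. If $z'$ is the point of $\conv S$ nearest to $z$, then every
$t\in T_l$ satisfies
\begin{align*}
\langle z,t\rangle\le\langle z',t\rangle+D(z)\|t\|_2
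\le y+(D(z)-c)\|t\|_2\le y+\sqrt n\,(D(z)-c)_+.
\end{align*}
As $\exp(-c^2/8)=\eta^2$, Talagrand's inequality gives, for $r\ge0$,
\begin{align*}
\bbP(D(\eps)>c+r)\le\eta^{-1}\exp(-(c+r)^2/8)\le\eta\exp(-r^2/8).
\end{align*}
Integrating over $r$ and using the symmetry of $\eps$, we get
$\bbE(B_l(-\eps)-y)_+\le\eta\sqrt{2\pi n}$. Together with \eqref{eq:low} and
$\max\{A,B\}\le\max\{A,y\}+(B-y)_+$, this yields
\begin{align}
M_l\le(1+1/L)\,\bbE A_l(\eps)+\eta\sqrt{2\pi n}.\label{eq:max}
\end{align}

Iterating \eqref{eq:step} and \eqref{eq:max} gives
$M_L\le\mathrm e\,\big(\bbE A_1(\eps)+\sqrt{2\pi n}\big)$. Finally,
Lemma~\ref{lem:one} and Massart's lemma give
$\bbE A_1(\eps)\le\sqrt{2n\log(2d+2)}+c\sqrt n$. Dividing by $n$ proves the
theorem. \qed

\end{document}
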